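\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rinf}{\mathbb{R}\cup\{+\infty\}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Note on the Geodesic Property of Steepest Descent\\
for Quasi \Lnat-convex Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Murota and Shioura determined the exact number of iterations that the
steepest descent algorithm takes on a semi-strictly quasi \Lnat-convex
function. We give a short proof of their theorem. It rests on a single
induction, in which an arbitrary competing point is truncated to the unit
cube at the current iterate. The same induction gives the local optimality
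condition and the iteration counts of the two monotone variants. It also
shows that the $k$th iterate is optimal among all points within distance $k$
of the initial point.
\end{abstract}

\section{Results}

Murota--Shioura \cite{MS23} proved that steepest descent reaches a minimizer
of a semi-strictly quasi \Lnat-convex function along a shortest path. This
geodesic property extends their result \cite{MS14} for \Lnat-convex
functions, which sharpened a bound of Kolmogorov--Shioura \cite{KS09}. This
note derives it, and the other three theorems of \cite{MS23}, directly from
the definition. The theorems keep their original numbers.

\medskip

For $g:\Z^n\to\Rinf$, let $\dom g$ be the set of points at which $g$ is
finite. We write $\vee$ and $\wedge$ for componentwise maximum and minimum,
and $\1$ for the all-one vector of any dimension. Following \cite{MS23}, $g$
is called \emph{semi-strictly quasi \Lnat-convex} (s.s.~quasi \Lnat-convex)
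if, for all $p,q\in\dom g$ and all integers $\lambda\ge0$, the vectors
\begin{equation}\label{eq:uv}
 u=(p-\lambda\1)\vee q,\qquad v=p\wedge(q+\lambda\1)
\end{equation}
satisfy both of the following:
\begin{itemize}
\item[(I)] $g(u)<g(p)$, or $g(v)<g(q)$, or $(g(u),g(v))=(g(p),g(q))$;
\item[(II)] $g(u)<g(q)$, or $g(v)<g(p)$, or $(g(u),g(v))=(g(q),g(p))$.
\end{itemize}

For $X\subseteq N=\{1,\dots,n\}$, let $e_X$ be the $0$-$1$ vector with
support $X$. Optimality can be tested by moves of the form $\pm e_X$.

\begin{theorem}[\cite{MS23}]\label{thm:local}
Let $g$ be s.s.~quasi \Lnat-convex and $p\in\dom g$. Then $p\in\arg\min g$
if and only if $g(p)\le g(p+\sigma e_X)$ for all $\sigma\in\{+1,-1\}$ and
$X\subseteq N$.
\end{theorem}

\begin{proof}
See Section \ref{sec:main}.
\end{proof}

The algorithm under study is the following one
\cite[Section 10.3.1]{Mbook}. Ties are broken arbitrarily, and each
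execution of Step 1 counts as one iteration.

\medskip

\noindent
{\bf Algorithm} {\sc SteepestDescent}\\
Step 0: Start at $p=p^\circ\in\dom g$.\\
Step 1: Among the vectors $p+\sigma e_X$ ($\sigma=\pm1$, $X\subseteq N$),
pick $p'$ with $g(p')$ least.\\
Step 2: Stop and return $p$ if $g(p')=g(p)$.\\
Step 3: Otherwise replace $p$ by $p'$ and repeat from Step 1.

\medskip

For $d\in\Z^n$, put
\[
 \|d\|_\infty^+=\max\{0,d(1),\dots,d(n)\},\quad
 \|d\|_\infty^-=\|{-d}\|_\infty^+,\quad
 \|d\|_\infty^\pm=\|d\|_\infty^++\|d\|_\infty^-.
\]
The balls of the norm $\|\cdot\|_\infty^\pm$ and the distance to the
minimizers are denoted by
\begin{align*}
 B_k(p)&=\{q\in\Z^n\mid \|q-p\|_\infty^\pm\le k\},\\
 \mu(p)&=\min\{\|q-p\|_\infty^\pm\mid q\in\arg\min g\}.
\end{align*}
The set searched in Step 1 is exactly $B_1(p)$. The main theorem reads as
follows.

\begin{theorem}[\cite{MS23}]\label{thm:main}
Let $g$ be s.s.~quasi \Lnat-convex with $\arg\min g\ne\emptyset$. Every run
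of {\sc SteepestDescent} from $p^\circ\in\dom g$ has exactly
$\mu(p^\circ)+1$ iterations and returns a minimizer of $g$.
\end{theorem}

\begin{proof}
See Section \ref{sec:main}.
\end{proof}

The proof in \cite{MS23} shows that each update lowers $\mu$ by one. It
selects a nearest minimizer subject to two further extremal conditions, and
compares $X$ with the sets of coordinates where the displacement to that
minimizer is largest and smallest. This takes two exchange lemmas, two
arguments by contradiction and a case distinction, with a symmetric argument
for the other sign of $\sigma$. We prove instead the stronger statement that
\begin{equation}\label{eq:ball}
 \text{the $k$th iterate minimizes $g$ on $B_k(p^\circ)$, for every $k\ge0$.}
\end{equation}
Here and below, the $k$th iterate is the current vector after $k$ updates,
or the output if the run makes fewer than $k$ updates. The advantage of
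\eqref{eq:ball} is that the induction hypothesis supplies exactly the
comparisons that (I) and (II) call for. No minimizer has to be selected, and
neither $X$ nor $\sigma$ is examined.

The ingredients have precedents. Optimality of the iterates on growing
$\ell_\infty$-balls is used by Moriguchi--Murota--Tamura--Tardella
\cite{MMTT20} and Tamura--Tsurumi \cite{TT21} for descent algorithms with
other neighborhoods; see also Hirai \cite{Hir15,Hir18} for related analyses
on graphs. Those works assume additive inequalities, which quasi convex
functions need not satisfy. Improving a point by taking its join or meet
with a constrained minimizer is the basic device of Topkis \cite{Top78} and,
in ordinal form, of Milgrom--Shannon \cite{MiSh94}; for steepest descent,
compare \cite{KS09}. The extra coordinate in Section \ref{sec:main} is the
standard passage from \Lnat-convexity to L-convexity \cite{FM00}, which also
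links the two forms of the algorithm in \cite[Section 10.3.1]{Mbook}. Our
contribution is to combine these ideas into the short induction of
Lemma \ref{lem:box}.

\medskip

The monotone variants {\sc SteepestDescentUp} and {\sc SteepestDescentDown}
of \cite{MS14} are obtained by allowing only $\sigma=+1$ and only
$\sigma=-1$, respectively, in Step 1. Their iteration counts are expressed
through
\begin{align*}
 \hat\mu(p)&=\min\{\|q-p\|_\infty\mid q\in\arg\min g,\ q\ge p\},\\
 \check\mu(p)&=\min\{\|q-p\|_\infty\mid q\in\arg\min g,\ q\le p\}.
\end{align*}

\begin{theorem}[\cite{MS23}]\label{thm:up}
Let $g$ be s.s.~quasi \Lnat-convex and $p^\circ\in\dom g$. If $g$ has a
minimizer $q\ge p^\circ$, then every run of {\sc SteepestDescentUp} from
$p^\circ$ has exactly $\hat\mu(p^\circ)+1$ iterations and returns a
minimizer of $g$.
\end{theorem}

\begin{proof}
See Section \ref{sec:up}.
\end{proof}

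\begin{theorem}[\cite{MS23}]\label{thm:down}
Let $g$ be s.s.~quasi \Lnat-convex and $p^\circ\in\dom g$. If $g$ has a
minimizer $q\le p^\circ$, then every run of {\sc SteepestDescentDown} from
$p^\circ$ has exactly $\check\mu(p^\circ)+1$ iterations and returns a
minimizer of $g$.
\end{theorem}

\begin{proof}
As in \cite{MS23}, we reflect in the origin. Replacing $(p,q)$ by $(-q,-p)$
in \eqref{eq:uv} replaces $(u,v)$ by $(-v,-u)$, so $p\mapsto g(-p)$ also
satisfies (I) and (II). Apply Theorem \ref{thm:up} to this function and the
initial point $-p^\circ$.
\end{proof}

\section{Proofs}

For $p,q\in\dom g$ and $u,v$ as in \eqref{eq:uv}, conditions (I) and (II)
give, respectively,
\begin{align}
 g(p)\le g(u)&\ \Rightarrow\ g(v)\le g(q), &
 g(q)\le g(v)&\ \Rightarrow\ g(u)\le g(p), \label{eq:I}\\
 g(p)\le g(v)&\ \Rightarrow\ g(u)\le g(q), &
 g(q)\le g(u)&\ \Rightarrow\ g(v)\le g(p), \label{eq:II}
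\end{align}
since each premise rules out one of the strict alternatives. We write
$[a,b]=\{x\in\Z^m\mid a\le x\le b\}$ for $a,b\in\Z^m$. All four theorems
come from the following lemma.

\begin{lemma}\label{lem:box}
Suppose that $f:\Z^m\to\Rinf$ satisfies, for all $x,y\in\dom f$,
\begin{align}
 f(x)\le f(x\wedge y)
   &\ \Rightarrow\ f(x\vee y)\le f(y), \label{eq:A}\\
 f(x)\le f(x\vee(y-\1))
   &\ \Rightarrow\ f((x+\1)\wedge y)\le f(y). \label{eq:B}
\end{align}
Let $x_k$ be the $k$th iterate of a run of {\sc SteepestDescentUp} on $f$
from $x_0\in\dom f$, and put $C_k=[x_0,x_0+k\1]$.
\begin{itemize}
\item[\rm(i)] For every $k\ge0$, the point $x_k$ minimizes $f$ on $C_k$.
\item[\rm(ii)] If some $C_k$ meets $\arg\min f$, and $K$ is the least such
$k$, then the run has exactly $K+1$ iterations and returns a minimizer of
$f$.
\end{itemize}
\end{lemma}

\begin{proof}
For every $k$, the point $x_{k+1}$ minimizes $f$ on $[x_k,x_k+\1]$; by the
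test in Step 2, this remains true after the run has stopped. In particular,
$x_k\in C_k\cap\dom f$.

(i) The case $k=0$ is trivial. Assume that $x_k$ minimizes $f$ on $C_k$, and
let $y\in C_{k+1}\cap\dom f$. Truncate $y$ from below and then from above:
\[
 z=x_k\vee y\in C_{k+1},\qquad w=(x_k+\1)\wedge z\in[x_k,x_k+\1].
\]
Since $x_k\wedge y\in C_k$, the induction hypothesis and \eqref{eq:A} give
$f(z)\le f(y)<+\infty$. Since $x_k\vee(z-\1)\in C_k$, the induction
hypothesis and \eqref{eq:B} give $f(w)\le f(z)$. Hence
\[
 f(x_{k+1})\le f(w)\le f(z)\le f(y).
\]

(ii) By (i), $x_k\in\arg\min f$ if and only if $k\ge K$. The run cannot stop
at $x_k$ with $k<K$, since then $x_K=x_k$. So iteration $K+1$ begins at the
minimizer $x_K$, and the run stops there.
\end{proof}

\subsection{Proof of Theorems \ref{thm:local} and \ref{thm:main}}
\label{sec:main}

With one more coordinate, {\sc SteepestDescent} becomes
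{\sc SteepestDescentUp}. Define a surjection $\pi:\Z\times\Z^n\to\Z^n$ and a
function $f$ on $\Z^{n+1}$ by
\[
 \pi(t,r)=r-t\1,\qquad f=g\circ\pi .
\]
Note that $f(x+\1)=f(x)$ for all $x$.

\medskip

\noindent
{\bf [Step 1: the hypotheses of Lemma \ref{lem:box}]}\quad
Let $x,y\in\dom f$. Write these two points, in a suitable order, as
$(s,p+s\1)$ and $(t,q+t\1)$ with $\lambda=t-s\ge0$. Their images under $\pi$
are $p$ and $q$, while $\pi(x\vee y)=u$ and $\pi(x\wedge y)=v$. Therefore
\begin{align*}
 f(x)\le f(x\wedge y)&\ \Rightarrow\ f(x\vee y)\le f(y),\\
 f(x)\le f(x\vee y)&\ \Rightarrow\ f(x\wedge y)\le f(y),
\end{align*}
by the left column of \eqref{eq:I}--\eqref{eq:II} if $x$ is the first point,
and by the right column if it is the second. The first implication is
\eqref{eq:A}. The second, with $y-\1$ in place of $y$, is \eqref{eq:B},
because $f$ is invariant under adding $\1$.

\medskip

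\noindent
{\bf [Step 2: boxes project onto balls]}\quad
For $x\in\Z^{n+1}$ and every integer $k\ge0$, we have
\begin{equation}\label{eq:proj}
 \pi([x,x+k\1])=B_k(\pi(x)).
\end{equation}
As $\pi$ is linear, it suffices to check this for $x=0$. A preimage
$(t,d+t\1)$ of $d\in\Z^n$ lies in $[0,k\1]$ exactly when
$\|d\|_\infty^-\le t\le k-\|d\|_\infty^+$, and such an integer $t$ exists
exactly when $\|d\|_\infty^\pm\le k$.

\medskip

\noindent
{\bf [Step 3: conclusion]}\quad
By \eqref{eq:proj} with $k=1$, every minimizer of $g$ on $B_1(\pi(x))$ is
the image of a minimizer of $f$ on $[x,x+\1]$. Hence every run of
{\sc SteepestDescent} on $g$ from $p^\circ$ is the image of a run of
{\sc SteepestDescentUp} on $f$ from $x_0=(0,p^\circ)$, with the same
function values and thus the same stopping tests. By \eqref{eq:proj} again,
$\pi(C_k)=B_k(p^\circ)$. So $C_k$ meets $\arg\min f$ if and only if
$k\ge\mu(p^\circ)$, and Lemma \ref{lem:box}(ii) proves
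Theorem \ref{thm:main}.

Lemma \ref{lem:box}(i) likewise gives \eqref{eq:ball}, whether or not $g$
has a minimizer. If $p$ satisfies the local condition of
Theorem \ref{thm:local}, then every iterate of a run from $p$ equals $p$. By
\eqref{eq:ball}, $p$ minimizes $g$ on every $B_k(p)$, and hence on $\Z^n$.
The converse is trivial. \qed

\subsection{Proof of Theorem \ref{thm:up}}
\label{sec:up}

We apply Lemma \ref{lem:box} to $f=g$ itself. Condition \eqref{eq:A} is the
right-hand implication of \eqref{eq:I} for $(p,q,\lambda)=(y,x,0)$, and
\eqref{eq:B} is the right-hand implication of \eqref{eq:II} for
$(p,q,\lambda)=(y,x,1)$. The box $[p^\circ,p^\circ+k\1]$ meets $\arg\min g$
if and only if $k\ge\hat\mu(p^\circ)$, so part (ii) of the lemma is the
assertion. \qed

\end{document}
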